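# A Short Regret Proof for Bandit Sampling Algorithms under Convex and Strongly Convex Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou et al. state a regret bound for AdaBeliefBS, the AdaBelief optimizer with bandit sampling, and derive it from the regret theorem for AdaBelief. We give a short, self-contained analysis that treats momentum as a summable gradient error. It uses one projection inequality and three elementary sums. The bound as printed is false for some parameters, so it cannot be proved unconditionally. We prove it with its first term multiplied by an explicit factor $\theta$, and show that this factor is necessary up to an absolute constant. The printed bound follows whenever $\theta\le1$. The same projection inequality handles the strongly convex algorithm SAdamBS.**

***Index Terms*—AdaBelief, Bandit Sampling, Online Convex Optimization, Regret Bound.**

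## I. Introduction

Adaptive optimizers move along an average of past gradients, with a separate step size for each coordinate. Zhou et al. [1] combine two such optimizers, AdaBelief [2] and SAdam [3], with the bandit sampling of [4]. Their main result, Theorem 1 of [1], bounds the regret of AdaBeliefBS. Its proof starts from the regret theorem of [2], which contains most of the work.

That work comes from the momentum $\mathbf m_t$. The usual analysis produces a sum of weighted squared norms of $\mathbf m_t$, and a separate lemma must convert it into a sum over gradients. We avoid this sum by pairing $\mathbf m_t$ with the *next* iterate, where the projection inequality has no positive quadratic term. The only remaining trace of momentum is its difference from the current gradient, which decays geometrically under the schedule assumed in [1].

Our contributions are as follows:

- We prove the AdaBeliefBS bound, with the necessary correction, from first principles. The proof covers the bias correction and every adaptive sampling rule, and does not need the condition $\beta_1^2<\sqrt{\beta_2}$.
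- We derive the corresponding bound for SAdamBS from the same lemma.
- We give a one-dimensional example that refutes the printed bound and shows that our correction has the right order.

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf x\|_H^2=\mathbf x^\top H\mathbf x$. The map $\Pi_{\mathcal F,H}$ is the projection onto $\mathcal F$ in $\|\cdot\|_H$. Squares, roots and maxima of vectors act coordinatewise.

## II. Related Work

### A. Regret of Adaptive Gradient Algorithms

The analyses in [2], [3] follow Reddi et al. [5]. They expand the squared distance after a step, solve for the gradient, and estimate the resulting momentum terms. Tran and Phong [6] identified and repaired an invalid telescoping step in this scheme.

The simplest earlier analysis we know is that of Alacaoglu et al. [7], which also allows constant momentum. It splits the regret into three terms through a momentum identity. All three produce squared momentum norms, which a further lemma controls by a generalized Hölder inequality. Our main proof needs neither that decomposition nor that lemma.

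Our individual tools are classical. The projection inequality and the telescoping of distances come from online gradient descent and its adaptive versions [8], [9]. Summable gradient errors are familiar from inexact proximal methods [10]. The square-root and logarithmic sums are those of [11] and [12]. The simplification lies in how they are applied to momentum.

### B. Sampling Methods

The sampling rule in [1] and its analysis are adapted from AdamBS [4]. Kim and Oh [13] pointed out that the mini-batch second-moment estimate in [4] is invalid. The same estimate appears as (15) in [1], where cross terms are dropped.

There is a second slip in (12) of [1], which replaces $(\sum_t\hat G_{t,i}^4)^{1/2}$ by $(\sum_t\hat G_{t,i}^2)^{1/2}$. These two steps lose factors $\sqrt K$ and $G_\infty$, respectively. Section VI shows that both factors are needed.

## III. Preliminaries

### A. Online Learning

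Let $\mathcal F\subset\mathbb R^d$ be compact and convex. Fix convex losses $f_t=\frac1N\sum_{j=1}^Nf_t^j$ with differentiable summands, and let $\mathbf x^*$ minimize $\sum_{t=1}^Tf_t$ over $\mathcal F$. Writing $\mathbf x_t\in\mathcal F$ for the point at which the $t$-th gradient is evaluated, the regret is
$$R(T)=\sum_{t=1}^T\big[f_t(\mathbf x_t)-f_t(\mathbf x^*)\big].$$
It is random, and we bound its expectation.

### B. Mini-batch Gradients and Momentum

At time $t$, indices $j_1,\dots,j_K$ are drawn independently from a positive distribution $p_t$, which may depend on the past in any way. With $\mathbf g_t^j=\nabla f_t^j(\mathbf x_t)$, set
$$\hat G_t=\frac1K\sum_{k=1}^K\frac{\mathbf g_t^{j_k}}{Np_t^{j_k}},\qquad V_T=\frac1{KN^2}\sum_{t=1}^T\mathbb E\sum_{j=1}^N\frac{\|\mathbf g_t^j\|^2}{p_t^j},\qquad W_T=\sum_{t=1}^T\mathbb E\|\hat G_t\|^2 .$$
Given the past, $\hat G_t$ has mean $\nabla f_t(\mathbf x_t)$. Convexity of $f_t$ and convexity of $\|\cdot\|^2$ give, respectively,
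$$\mathbb ER(T)\le\mathbb E\sum_{t=1}^T\langle\hat G_t,\mathbf x_t-\mathbf x^*\rangle,\qquad W_T\le KV_T. \tag{1}$$

Both algorithms of [1] start from $\mathbf m_0=\mathbf 0$ and iterate
$$\mathbf m_t=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\hat G_t,\qquad \mathbf x_{t+1}=\Pi_{\mathcal F,H_t}\big(\mathbf x_t-H_t^{-1}\mathbf m_t\big), \tag{2}$$
where $0\le\beta_{1t}\le\beta_1<1$ and $H_t$ is diagonal and positive definite. Our main proof uses only the following property of momentum:
$$\hat G_t-\mathbf m_t=\beta_{1t}(\hat G_t-\mathbf m_{t-1}),\qquad \mathbf m_{t-1}\in\operatorname{conv}\{\mathbf 0,\hat G_1,\dots,\hat G_{t-1}\}. \tag{3}$$

## IV. Bandit Sampling under Convex Conditions

Let $\alpha>0$ and $\lambda,\beta_2\in(0,1)$. AdaBeliefBS is (2) with $\beta_{1t}=\beta_1\lambda^{t-1}$, $\mathbf s_0=\mathbf 0$ and
$$\mathbf s_t=\max\big\{\mathbf s_{t-1},\ \beta_2\mathbf s_{t-1}+(1-\beta_2)(\hat G_t-\mathbf m_t)^2\big\},\quad \hat{\mathbf s}_t=\frac{\mathbf s_t}{1-\beta_2^t},\quad H_t=\frac{\sqrt t}{\alpha}\operatorname{diag}\sqrt{\hat{\mathbf s}_t}.$$
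The regularizer $\epsilon$ is omitted, as in the proof in [1]. We assume, almost surely and for all $t\ge1$ and $i$:

- **(A1)** $\|\mathbf x-\mathbf y\|\le D_\infty$ for all $\mathbf x,\mathbf y\in\mathcal F$.
- **(A2)** $\|\hat G_t\|_\infty\le G_\infty$.
- **(A3)** $s_{t,i}\ge c>0$.

Assumption (A1) is as printed in [1]. The Appendix treats the weaker reading with the maximum norm. Assumption (A2) is the gradient bound used in (8)–(11) of [1] and stated in [4]. The formula in the statement of [1] bounds only gradient differences, which would allow $G_\infty=0$ for every linear loss. Assumption (A3) is the hypothesis of [2] that defines $c$, a constant that [1] uses without definition.

Theorem 1 of [1] asserts that the regret is at most $B_1+B_2+B_3$, where
$$B_1=\frac{\alpha(1+\beta_1)\sqrt{d(1+\log T)V_T}}{\sqrt{2c}\,(1-\beta_1)^3},\quad B_2=\frac{dG_\infty D_\infty^2\sqrt T}{2\alpha(1-\beta_1)},\quad B_3=\frac{\beta_1G_\infty D_\infty^2}{2\alpha(1-\beta_1)(1-\lambda)^2}.$$
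We prove the following corrected form.

**Theorem 1:** *Under (A1)–(A3), AdaBeliefBS satisfies*
$$\mathbb ER(T)\le\frac{\alpha(1+\beta_1)G_\infty\sqrt{dW_T}}{\sqrt c}+B_2+B_3\le\theta B_1+B_2+B_3, \tag{4}$$
*where*
$$\theta=(1-\beta_1)^3\,G_\infty\sqrt{\frac{2K}{1+\log T}}.$$

The proof rests on one lemma, valid for arbitrary vectors $\hat G_t$ and $\mathbf m_t$.

**Lemma 1:** *For any $\mathbf u\in\mathcal F$ and $H_0\succeq0$, the iterates (2) satisfy $\sum_{t=1}^T\langle\hat G_t,\mathbf x_t-\mathbf u\rangle\le E_1+E_2+E_3$, where*
$$E_1=\frac12\|\mathbf x_1-\mathbf u\|_{H_0}^2+\frac12\sum_{t=1}^T(\mathbf x_t-\mathbf u)^\top(H_t-H_{t-1})(\mathbf x_t-\mathbf u),$$
$$E_2=\frac12\sum_{t=1}^T\|\hat G_t\|_{H_t^{-1}}^2,\qquad E_3=\sum_{t=1}^T\langle\hat G_t-\mathbf m_t,\mathbf x_{t+1}-\mathbf u\rangle .$$

*Proof.* The optimality condition for the projection is $\langle\mathbf m_t,\mathbf x_{t+1}-\mathbf u\rangle\le\langle H_t(\mathbf x_t-\mathbf x_{t+1}),\mathbf x_{t+1}-\mathbf u\rangle$. Equivalently,
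$$\langle\mathbf m_t,\mathbf x_{t+1}-\mathbf u\rangle\le\tfrac12\|\mathbf x_t-\mathbf u\|_{H_t}^2-\tfrac12\|\mathbf x_{t+1}-\mathbf u\|_{H_t}^2-\tfrac12\|\mathbf x_t-\mathbf x_{t+1}\|_{H_t}^2. \tag{5}$$
Young's inequality gives
$$\langle\hat G_t,\mathbf x_t-\mathbf x_{t+1}\rangle\le\tfrac12\|\hat G_t\|_{H_t^{-1}}^2+\tfrac12\|\mathbf x_t-\mathbf x_{t+1}\|_{H_t}^2.$$
Add the two inequalities, and add $\langle\hat G_t-\mathbf m_t,\mathbf x_{t+1}-\mathbf u\rangle$ to both sides. Sum over $t$ and drop $-\frac12\|\mathbf x_{T+1}-\mathbf u\|_{H_T}^2$. ■

*Proof of Theorem 1.* Apply Lemma 1 with $\mathbf u=\mathbf x^*$ and $H_0=0$. Put $M=\max_{t\le T}\|\hat G_t\|$ and $S_t=(\sum_{k\le t}\|\hat G_k\|^2)^{1/2}$.

By (3), $\|\hat G_t-\mathbf m_t\|_\infty\le2\beta_1G_\infty$. Induction gives $s_{t,i}\le(1-\beta_2^t)(2\beta_1G_\infty)^2$. Since $4\beta_1(1-\beta_1)\le1$, we obtain
$$\sqrt c\le\sqrt{\hat s_{t,i}}\le2\beta_1G_\infty\le\frac{G_\infty}{2(1-\beta_1)}. \tag{6}$$

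We first bound $E_1$. The sequence $\mathbf s_t$ is nondecreasing, and so is $t/(1-\beta_2^t)$, because $1-\beta_2^t$ is concave in $t$ and vanishes at $0$. Hence $H_t\succeq H_{t-1}$, and
$$E_1\le\tfrac12D_\infty^2\operatorname{tr}H_T\le\tfrac12B_2. \tag{7}$$

Next, $\|\hat G_t\|^2=(S_t+S_{t-1})(S_t-S_{t-1})\le2M\sqrt t\,(S_t-S_{t-1})$. Therefore
$$E_2\le\frac{\alpha}{2\sqrt c}\sum_{t=1}^T\frac{\|\hat G_t\|^2}{\sqrt t}\le\frac{\alpha MS_T}{\sqrt c}. \tag{8}$$

Finally, (3) gives $\|\hat G_t-\mathbf m_t\|\le2\beta_1\lambda^{t-1}M$. We sum this geometric series, apply $2ab\le a^2+b^2$, and then use $M\le S_T$ and (6):
$$E_3\le\frac{2\beta_1MD_\infty}{1-\lambda}\le\frac{\beta_1\alpha M^2}{\sqrt c}+\frac{\beta_1\sqrt c\,D_\infty^2}{\alpha(1-\lambda)^2}\le\frac{\beta_1\alpha MS_T}{\sqrt c}+B_3. \tag{9}$$

Add (7)–(9) and take expectations. Since $M\le\sqrt d\,G_\infty$ and $\mathbb ES_T\le\sqrt{W_T}$, both inequalities in (4) follow from (1). ■

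**Corollary 1:** *Under (A1)–(A3), the printed bound $\mathbb ER(T)\le B_1+B_2+B_3$ holds whenever $2KG_\infty^2(1-\beta_1)^6\le1+\log T$.*

For fixed parameters, this condition holds for all large $T$. For $\beta_1=0.9$ and $K=128$, it holds for every $T$ when $G_\infty\le62.5$.

*Remark 1.* With the two slips of Section II-B repaired, the route of [1] would give the first bound in (4) with $1+\beta_1$ replaced by
$$\frac{(1+\beta_1)\sqrt{1+\log T}}{2(1-\beta_1)^3}.$$
Our proof yields that bound too. Using Cauchy–Schwarz in (8) gives $\sum_t\|\hat G_t\|^2/\sqrt t\le MS_T\sqrt{1+\log T}$. The resulting coefficient is $\frac12\sqrt{1+\log T}+\beta_1$, which is no larger than the one displayed.

*Remark 2.* Since $W_T\le dG_\infty^2T$, Theorem 1 gives $\mathbb ER(T)=O(d\sqrt T)$ for every sampling rule when $\alpha,\beta_1,\lambda,c,D_\infty,G_\infty$ are fixed. For convex losses, this implies the rates in Theorems 2 and 3 of [1] without any assumption on the features. Those two upper bounds therefore do not separate bandit sampling from uniform sampling.

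## V. Bandit Sampling under Strongly Convex Conditions

Let $\delta>0$, $\nu\in[0,1)$ and $\beta_{2t}\in[0,1]$. SAdamBS is (2) with $\beta_{1t}=\beta_1\nu^{t-1}$, $\mathbf v_0=\mathbf 0$ and
$$\mathbf v_t=\beta_{2t}\mathbf v_{t-1}+(1-\beta_{2t})\hat G_t^2,\qquad H_t=\frac{\operatorname{diag}(t\mathbf v_t)+\delta I}{\alpha}.$$
For $\mu$-strongly convex losses, Theorem 4 of [1] assumes Conditions 3 and 4 of [3], which give
$$tv_{t,i}-(t-1)v_{t-1,i}\le\alpha\mu(1-\beta_1),\qquad \zeta\,tv_{t,i}\ge\sum_{k\le t}\hat G_{k,i}^2. \tag{10}$$
We take $\zeta\ge1$, which the case $t=1$ forces unless $\hat G_1=\mathbf 0$ almost surely. Define $V_{T,i}$ and $W_{T,i}$ as $V_T$ and $W_T$, using only coordinate $i$.

**Theorem 2:** *Suppose that each $f_t$ is $\mu$-strongly convex, that $\mathcal F$ has diameter at most $D_\infty$ in the maximum norm, and that (A2) and (10) hold. Then SAdamBS satisfies*
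$$\mathbb ER(T)\le\Big(\frac12+2\beta_1\Big)\alpha\zeta\sum_{i=1}^d\log\Big(1+\frac{W_{T,i}}{\zeta\delta}\Big)+\frac{dD_\infty^2\delta}{2\alpha}+\frac{d\beta_1D_\infty^2(G_\infty^2+\delta)}{2\alpha(1-\nu)^2}. \tag{11}$$

*Proof.* Apply Lemma 1 with $\mathbf u=\mathbf x^*$ and $H_0=\delta I/\alpha$. By (10), $H_t-H_{t-1}\preceq\mu I$, so
$$E_1\le\frac{dD_\infty^2\delta}{2\alpha}+\frac\mu2\sum_t\|\mathbf x_t-\mathbf x^*\|^2.$$
Strong convexity subtracts exactly this last sum inside the expectation in (1).

Put $Q_{t,i}=\zeta\delta+\sum_{k\le t}\hat G_{k,i}^2$ and $L_i=\log(Q_{T,i}/Q_{0,i})$. By (10) and $1-1/z\le\log z$,
$$E_2\le\frac{\alpha\zeta}2\sum_{i,t}\frac{Q_{t,i}-Q_{t-1,i}}{Q_{t,i}}\le\frac{\alpha\zeta}2\sum_iL_i .$$

Put $M_i=\max_{t\le T}|\hat G_{t,i}|$. Applying (3) in each coordinate gives
$$E_3\le\sum_i\frac{2\beta_1M_iD_\infty}{1-\nu}\le\frac{d\beta_1D_\infty^2(G_\infty^2+\delta)}{2\alpha(1-\nu)^2}+2\alpha\beta_1\sum_i\frac{M_i^2}{G_\infty^2+\delta}.$$
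Here $M_i^2/(G_\infty^2+\delta)\le\zeta M_i^2/(M_i^2+\zeta\delta)\le\zeta L_i$. Add the three estimates and use Jensen's inequality, $\mathbb EL_i\le\log(1+W_{T,i}/(\zeta\delta))$. ■

The bound printed in [1] has $(1-\beta_1)^{-3}$ in place of $\frac12+2\beta_1$ and $V_{T,i}$ in place of $W_{T,i}$. Its last two terms are ours divided by $1-\beta_1$. Since $W_{T,i}\le KV_{T,i}$ and $\log(1+Kz)\le K\log(1+z)$, it follows from (11) whenever
$$K\big(\tfrac12+2\beta_1\big)(1-\beta_1)^3\le1.$$
This covers $K=1$ for every $\beta_1$, and $K\le434$ for $\beta_1=0.9$.

## VI. Necessity of the Correction

**Theorem 3:** *For all $T\ge4$, $K,N\ge1$ and $G_\infty>0$, there is an instance of AdaBeliefBS satisfying (A1)–(A3) and the printed hypotheses of Theorem 1 of [1] for which*
$$R(T)\ge\frac{\theta}{640}B_1+B_2+B_3 .$$
*The instance has $\beta_1=\frac14$, and it violates the printed bound when $\theta>640$.*

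*Proof.* Write $G=G_\infty$. Take $d=1$, $\mathcal F=[-1,1]$, $D_\infty=2$, $x_1=1$, and
$$f_t^j(x)=\frac{Gx^2}4,\qquad\beta_1=\frac14,\quad\beta_2=\frac34,\quad\lambda=\frac12,\quad\alpha=8\sqrt T.$$
Let $p_t$ be uniform, as the bandit rule of [1] gives when $p_{\min}=1/N$. Then $\hat G_t=Gx_t/2$ deterministically. Both gradients and gradient differences are bounded by $G$, and $\beta_1^2<\sqrt{\beta_2}$. Assumption (A3) holds with $c=s_1=(G/16)^2$.

Suppose $|x_t|=1$. Since $|m_{t-1}|\le G/2$, we have $x_tm_t\ge(1-2\beta_{1t})G/2\ge G/4$. By (6), $H_t\le G/16$. The step thus has length at least $4$ and points toward the opposite endpoint, so $x_{t+1}=-x_t$. By induction, $R(T)=GT/4$ and $KV_T=TG^2/4$.

Substitution gives
$$\theta B_1=80GT,\qquad B_2+B_3=\frac G3+\frac G{3\sqrt T}\le\frac{GT}8 .$$
Hence $R(T)-B_2-B_3\ge GT/8=\theta B_1/640$. ■

For example, $T=4$, $K=1$ and $G_\infty=2000$ give regret $2000$, while the printed bound is below $1830$. Every iterate has the same loss, so shifting the time index does not remove the violation.

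The printed SAdamBS bound also needs a restriction. With the same losses, $T=1$, $\beta_{21}=0$ and $\zeta=1$, the regret is $G/4$ and (10) holds for all large $\alpha$. The printed bound tends to $0$ as $K\to\infty$ and then $\alpha\to\infty$.

## VII. Conclusion and Future Work

Under geometric decay, momentum enters the regret only through a geometric series of gradient errors. This reduces the analysis of both algorithms to Lemma 1 and three elementary estimates. The printed AdaBeliefBS bound holds when $\theta\le1$ and can fail when $\theta>640$. Showing that bandit sampling is faster than uniform sampling would require a lower bound for the latter, which we leave open.

## Appendix

### A. Maximum-Norm Diameter and Constant Momentum

The symbol $D_\infty$ often denotes a diameter in the maximum norm, and the pseudocode in [1] uses constant momentum. The following result covers both readings. It is not needed for Theorem 1. The idea of telescoping the momentum terms is due to [7]. Here one use of concavity replaces their separate momentum lemma.

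**Theorem 4:** *Assume (A2), (A3), and (A1) in the maximum norm only. For any nonincreasing sequence $\beta_{1t}\in[0,\beta_1]$, AdaBeliefBS satisfies*
$$\mathbb ER(T)\le\frac{2\alpha G_\infty\sqrt{dW_T}}{(1-\beta_1)\sqrt c}+B_2\le\frac{2\theta}{1-\beta_1^2}B_1+B_2 .$$

*Proof.* Estimates (6)–(8) remain valid. Put $\Delta=\frac12D_\infty^2\operatorname{tr}H_T$, $\kappa=1/(1-\beta_1)$, $\rho_t=\beta_{1t}/(1-\beta_{1t})$, and
$$a_t=\langle\mathbf m_t,\mathbf x_{t+1}-\mathbf x^*\rangle,\qquad q_t=\|\mathbf m_t\|_{H_t^{-1}}^2,\qquad w_t=a_t-\kappa q_t,\qquad w_0=0.$$
Summing (5) gives $\sum_ta_t\le E_1\le\Delta$. Young's inequality gives
$$w_t\le\frac{\|\mathbf x_{t+1}-\mathbf x^*\|_{H_t}^2}{4\kappa}\le\frac\Delta{2\kappa}.$$
Taking $\mathbf u=\mathbf x_t$ in (5) gives $\|\mathbf x_t-\mathbf x_{t+1}\|_{H_t}^2\le\langle\mathbf m_t,\mathbf x_t-\mathbf x_{t+1}\rangle$. By Cauchy–Schwarz, it follows that $\langle\mathbf m_t,\mathbf x_t-\mathbf x_{t+1}\rangle\le q_t$.

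Consider the concave function $\psi_t(\mathbf m)=\langle\mathbf m,\mathbf x_t-\mathbf x^*\rangle-\kappa\|\mathbf m\|_{H_t^{-1}}^2$. The last estimate gives $\psi_t(\mathbf m_t)\le w_t+q_t$, and $H_t\succeq H_{t-1}$ gives $\psi_t(\mathbf m_{t-1})\ge w_{t-1}$. By (2), concavity and $1+\rho_t\le\kappa$,
$$\psi_t(\hat G_t)\le(1+\rho_t)\psi_t(\mathbf m_t)-\rho_t\psi_t(\mathbf m_{t-1})\le a_t+\rho_t(w_t-w_{t-1}).$$
With the convention $\rho_{T+1}=0$, summation by parts gives
$$\sum_{t=1}^T\rho_t(w_t-w_{t-1})=\sum_{t=1}^T(\rho_t-\rho_{t+1})w_t\le\frac{\rho_1\Delta}{2\kappa}\le\frac\Delta2 .$$
Therefore, by (7) and (8),
$$\sum_{t=1}^T\langle\hat G_t,\mathbf x_t-\mathbf x^*\rangle\le\frac32\Delta+2\kappa E_2\le B_2+\frac{2\kappa\alpha MS_T}{\sqrt c}.$$
Take expectations as in Theorem 1. ■
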